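\documentclass[aps,onecolumn]{revtex4-2}
\usepackage{amsmath,amssymb}
\newcommand{\Tr}{\mathop{\rm Tr}}
\newcommand{\diag}{\mathop{\rm diag}}
\newcommand{\PP}{\mathbb{P}}
\begin{document}

\title{Probability of a Second Minimum in Topologically Trivial\\
Isotropic Gaussian Landscapes and the Error of Dimensional Reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider one particle, or a connected ferromagnetic network of a fixed number
of particles, held by a parabolic well in smooth isotropic Gaussian potentials in
$N$ dimensions. Everywhere inside the topologically trivial phase we prove that, as
$N\to\infty$, the probability of having more than one stationary point equals
$(\langle N_{tot}\rangle-1)/2$ up to an exponentially small relative error.
It behaves as $e^{-NS_*+o(N)}$ with an explicit instanton action $S_*$, which is the
same for all such potentials of a given Hessian variance. The mean ground state
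energy exceeds the prediction of dimensional reduction by an amount with the same
exponent. For one particle we also find the prefactor, the probability of a saddle
of any fixed index, and a parameter-free limit law for the rare double well.
\end{abstract}
\maketitle

A random function of many variables is called topologically trivial if, with
probability close to one, it has no more stationary points than topology requires.
This property is usually detected by computing the mean of their total number
$N_{tot}$. The mean does not by itself say how often a trivial landscape fails to be
trivial, or what the failure looks like. Yet these rare samples carry all the
metastability of the trivial phase. We answer both questions for the energy
\begin{equation}\label{model}
{\cal H}=\frac12\sum_{a,b=1}^nA_{ab}\,x_a\cdot x_b+\sum_{a=1}^nV_a(x_a),
\qquad x_a\in\mathbb R^N,
\end{equation}
with $n$ fixed and $N\to\infty$. The $V_a$ are independent centred Gaussian fields with
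\begin{equation}\label{cov}
\langle V_a(x)V_a(x')\rangle=Nf\Big(\frac{|x-x'|^2}{2N}\Big),\qquad
f(s)=\int_{(0,\infty)}e^{-\beta s}\,\nu(d\beta).
\end{equation}
Up to an additive constant, this is the general form of an isotropic covariance valid
in all dimensions. We assume that the positive measure $\nu$ is finite with finite
moments, and choose the unit of energy so that $f''(0)=1$. The matrix $A$ is symmetric,
positive definite and irreducible, with $A_{ab}\le0$ for $a\ne b$, so that $G=A^{-1}$
has positive entries. The choice $n=1$, $A=\mu$ is the toy model of Ref.~\cite{F04}.
A mass term plus lattice elasticity gives the elastic manifold of Ref.~\cite{MP}.

Fyodorov \cite{F04} reduced $\langle N_{tot}\rangle$ to the mean modulus of a random
determinant, and found for $n=1$ that its exponential growth stops at $\mu_c=1$.
For manifolds the transition occurs at the Larkin mass \cite{FLD,BBM}. With $\circ$
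denoting the entrywise product and $\|\cdot\|$ the operator norm, the trivial phase is
\begin{equation}\label{larkin}
\|G\circ G\|<1 .
\end{equation}
Trivialization has since been studied in detail for this and related models
\cite{F15,BCNS,XZ,HS1}. For a single isotropic field the mean counts of each index are
known through ordered GOE eigenvalues \cite{ABC,FN,GK}. Such first moments bound the
probability of a failure from above. They need not estimate it, since a rare sample
might contain exponentially many stationary points, and in glassy phases means are
indeed predicted to be unrepresentative \cite{LLR}. To our knowledge no matching lower
bound was available.

The same gap affects dimensional reduction. Omitting the modulus of the determinant
\cite{PS} gives the value $\frac N2f'(0)\Tr G$ for the mean ground state energy. It has
long been argued that multiple stationary points spoil such predictions
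non-perturbatively \cite{Engel}, and replica instantons have been proposed to describe
the effect \cite{DM}. We determine its exact exponential size.

To state the results, identify a vector in $\mathbb R^n$ with a diagonal matrix. For
$\phi\ge0$ with $A-3\phi$ positive definite, put
\begin{equation}\label{action}
S(\phi)=\tfrac32|\phi|^2-\tfrac32\ln\det(1-G\phi)+\tfrac12\ln\det(1-3G\phi).
\end{equation}
An {\it instanton} is a nonzero critical point of $S$ in this domain, that is, a
nonzero solution of
\begin{equation}\label{inst}
2\phi_a=\big[(A-3\phi)^{-1}-(A-\phi)^{-1}\big]_{aa},\qquad a=1,\dots,n .
\end{equation}
We will see that under (\ref{larkin}) there is an instanton of least action, and that
this action $S_*$ is positive.

{\it Theorem 1. Fix $n$, $A$ and $f$ as above and assume (\ref{larkin}). There is $c>0$
such that, as $N\to\infty$,
\begin{gather}
\PP(N_{tot}>1)=\tfrac12\big(\langle N_{tot}\rangle-1\big)\big(1+O(e^{-cN})\big)
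=e^{-NS_*+o(N)},\label{main}\\
\langle\min{\cal H}\rangle-\tfrac N2f'(0)\Tr G=e^{-NS_*+o(N)} .\label{dimred}
\end{gather}
Given $N_{tot}>1$, with conditional probability $1-O(e^{-cN})$ the landscape has exactly
two minima, one saddle of index one, and no other stationary point.}

For one particle more can be said. Let $N_k$ be the number of stationary points of
index $k$.

{\it Theorem 2. Let $n=1$, $A=\mu>1$, and let $f$ be as above. For each fixed $k\ge1$
there is $c>0$ such that
$\PP(N_k\ge1)=\langle N_k\rangle(1+O(e^{-cN}))=e^{-NS_k+o(N)}$, where
\begin{equation}\label{Sk}
S_k=\frac{k(k+2)}8\Big(\frac1{\chi_k}-\chi_k\Big)^2+(k+1)\ln\chi_k+\ln\mu,\qquad
\chi_k=\frac{\sqrt{\mu^2+k(k+2)}-\mu}{k}.
\end{equation}
With $\chi=\chi_1$,
\begin{equation}\label{pref}
\PP(N_{tot}>1)\sim\frac{2\chi^4}{\sqrt{\pi(3+\chi^2)}\,(1-\chi^2)^{9/2}}\;
N^{-3/2}e^{-NS_1}.
\end{equation}
Put $\omega=\frac12(\chi^{-1}-\chi)$ and $\ell=(15|f'''(0)|\omega^2)^{-1/2}$. Given
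$N_{tot}>1$, let $x_0$ be the saddle, $e$ its unstable unit eigenvector with a uniformly
random sign, and $x_\pm$ the minima, ordered along $e$. Then $e\cdot(x_\pm-x_0)/\ell$ and
$N\omega\ell^{-2}[{\cal H}(x_\pm)-{\cal H}(x_0)]$ converge jointly in law to the positions
and values of the two minima of
\begin{equation}\label{quartic}
\frac{\sigma^4}{24}+\gamma_0\frac{\sigma^3}{6}-\Gamma\frac{\sigma^2}{2}.
\end{equation}
Here $\gamma_0$ is standard normal and $\Gamma>0$ is independent of it, with density
$\Gamma e^{-\Gamma}$.}

The idea is to show that the saddles which dominate the mean count lie next to the
{\it global} minimum, where there is room for only one of them. Two ingredients are
borrowed. We tilt a random matrix by a Gaussian version of the spherical integral,
following Guionnet and Husson \cite{GH}. We turn a Kac--Rice mean into a probability by
showing that the counted point is nearly a ground state, as Huang and Sellke did for
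spherical spin glasses \cite{HS2}.

Below, $c$ and $C$ are positive constants independent of $N$. An event is {\it very likely}
if its probability is $1-O(e^{-cN})$. An $n\times n$ matrix acts on $\mathbb R^{nN}$ through
its tensor product with $I_N$, but its determinant and trace are always taken in
dimension $n$.

We begin with the counting formula. Almost surely ${\cal H}$ is a Morse function and
$\nabla V_a=o(|x_a|)$ at infinity. Hence the signs $(-1)^{\rm index}$ of the stationary
points add up to one, and
\begin{equation}\label{parity}
N_{tot}=1+2N_{odd},
\end{equation}
where $N_{odd}$ counts the points of odd index. To a stationary point $x$ attach the
function $h(z)=N^{-1}[{\cal H}(x+\sqrt Nz)-{\cal H}(x)]$. In the weighted Kac--Rice formula
\cite{AW}, integration over $x$ removes the conditioning $\nabla V=-Ax$. The mean number of
stationary points whose $h$ has a property ${\cal E}$ is therefore
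\begin{equation}\label{KR}
{\cal N}({\cal E})=(\det A)^{-N}\big\langle|\det M|\,{\bf 1}_{\cal E}\big\rangle,
\qquad M=\nabla^2h(0).
\end{equation}
On the right-hand side $h(z)=\frac12z\cdot Az+\sum_aR_a(z_a)$, with the unconditioned fields
\[
R_a(z)=N^{-1}\big[V_a(\sqrt Nz)-V_a(0)-\sqrt N\,z\cdot\nabla V_a(0)\big].
\]

Write $s=|z|^2/2$ and $D(s)=f'(s)-f'(0)$. Expanding the covariance $f(s+s'-z\cdot z')$ in
powers of $z\cdot z'$ splits $V_a$ into independent fields. Only those of degrees zero and
two contribute to the Hessian at the origin. Gaussian regression on their contributions
gives
\begin{equation}\label{split}
R_a(z)=t_aD(s)+\tfrac12f''(s)\,z\cdot W_az+\tilde R_a(z),\qquad
M=A+t+\textstyle\bigoplus_aW_a .
\end{equation}
Here $t_a$ is centred normal with variance $1/N$, $W_a$ is a GOE matrix with off-diagonal
variance $1/N$, and all $t_a,W_a,\tilde R_a$ are independent. We allow ${\cal E}$ in
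(\ref{KR}) to involve $t$. We write $\PP_t$ and $\langle\cdot\rangle_t$ for the law and mean
at fixed $t$, and $\lambda_1\le\lambda_2\le\dots$ for the eigenvalues of $M$.

Two properties of these fields will be needed. First, on the sphere $|z|^2=2s$ the
covariance of $R_a-t_aD$ is $N^{-1}\xi(z\cdot z')$, where
\[
\xi(q)={\rm const}+f(2s-q)+[2f'(s)-f'(0)]\,q .
\]
The coefficients of $q,q^2,\dots$ are nonnegative and $\xi'(2s)=2D(s)$, so
$\xi(2s)-\xi(q)\le2D(s)(2s-q)$. Thus the increments have variance at most that of the
increments of the linear field
\begin{equation}\label{linear}
\sqrt{2D(s)/N}\;\gamma_a\cdot z,\qquad\gamma_a\ \mbox{a standard Gaussian vector}.
\end{equation}
The same holds for $\tilde R_a$ with $D(s)$ replaced by $D(s)-sf''(s)^2$, because
$f''(2s)\ge f''(s)^2$. By the Sudakov--Fernique inequality \cite{AT}, substituting the
linear field can only lower an expected minimum, even in the presence of a deterministic
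term.

Second, for each fixed $L$ the following is very likely for each of the fields $R_a$,
$R_a-t_aD$ and $\tilde R_a$:
\begin{equation}\label{smooth}
\|\nabla^jR(z)\|\le C(L)\quad(|z|\le L,\ j\le5),\qquad
|R(z)|\le C(1+|z|)\quad\mbox{for all }z .
\end{equation}
Indeed, the $j$th derivative of $N^{-1}V_a(\sqrt Nz)$ along a unit vector $e$ has variance
at most $C/N$. Its increments have variance at most $C(|z-z'|^2+|e-e'|^2)/N$. The
Sudakov--Fernique and Borell inequalities \cite{AT} give the first bound. Applied with
$j=0$ on balls of radii $1,2,\dots$, they give the second. The terms subtracted from $R_a$
obey the same bounds, since $D(s)$ and $sf''(s)$ are bounded.

We turn to the determinant. At fixed $t$ and ${\rm Im}\,\zeta>0$, the normalized traces of
the $N\times N$ blocks of $(M-\zeta)^{-1}$ converge to the entries of ${\cal G}$, where
\begin{equation}\label{dyson}
{\cal G}=(A+t-\zeta-g)^{-1},\qquad g=\diag{\cal G}.
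\end{equation}
This equation has a unique solution with all ${\rm Im}\,g_a>0$ \cite{HRS}. The extreme
eigenvalues of $M$ converge to the edges of its limiting spectral law $\rho_t$
\cite{Schultz}. By Gaussian concentration, a fixed deviation has probability $O(e^{-cN})$
for an extreme eigenvalue, and $O(e^{-cN^2})$ for a normalized block trace of a Lipschitz
function of $M$. Define
\[
\Phi(t)=n\int\ln|x|\,\rho_t(dx),\qquad\Sigma(t)=\Phi(t)-\tfrac12|t|^2-\ln\det A .
\]

The function $\Sigma$ is strongly concave, as was found for manifolds in Ref.~\cite{BBM}.
To check this, replace $\ln|x|$ by $\ln|x-i\eta|$, take $\zeta=i\eta$, and put
$T={\cal G}\circ{\cal G}$. The imaginary part of (\ref{dyson}) reads
${\rm Im}\,g_a=\sum_b|T_{ab}|(\eta+{\rm Im}\,g_b)$, which forces $\|T\|<1$. The regularized
$\Sigma$ has gradient ${\rm Re}\,g-t$ and Hessian $-{\rm Re}\,(1-T)^{-1}\le-\frac12$. Also
$|g_a|<1$, so $\rho_t$ has a bounded density. Letting $\eta\to0$ shows that $\Sigma$ is
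finite and strongly concave, hence continuous.

Now use $|\det M|\le|\det(M-i\eta)|$, concentration, and the crude bound
$\langle\det^2M\rangle_t\le[C(1+|t|)]^{2nN}$. For any $t_0$ and $\delta>0$ they give a
neighbourhood $O$ of $t_0$ such that, for every ${\cal E}$,
\begin{equation}\label{upper}
{\cal N}({\cal E},\,t\in O)\le e^{N[\Sigma(t_0)+\delta]}\sup_{t\in O}\PP_t({\cal E})
+O(e^{-cN^2}).
\end{equation}
The crude bound also shows that large $|t|$ are negligible at any prescribed exponential
rate.

The values of $t$ which matter can be parametrized explicitly. Let ${\cal U}$ be the set of
$u\in\mathbb R^n$ for which $A+u$ is positive definite and $K=(A+u)^{-1}$ satisfies
$\|K\circ K\|<1$. Put $t(u)=u+\diag K$ and ${\cal T}=t({\cal U})$. The Jacobian
$1-K\circ K$ is invertible, so ${\cal T}$ is open. We claim that for $t=t(u)$ the support of
$\rho_t$ lies in $(0,\infty)$, that ${\cal G}=K$ at $\zeta=0$, and that, with $g=\diag K$,
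\begin{equation}\label{Phi}
\Phi(t)=\ln\det(A+u)+\tfrac12|g|^2,\qquad\nabla\Phi(t)=g,\qquad\nabla\Sigma(t)=-u .
\end{equation}

To see this, apply the implicit function theorem to (\ref{dyson}). It gives a solution
analytic near $\zeta=0$ and real for real $\zeta$, with $g(0)=\diag K$ and all $g_a'(0)>0$.
By uniqueness it is the true solution, so $\rho_t$ has no mass near zero. This persists
along $u+r(1,\dots,1)$, $r\ge0$, because the entries of $K$ are positive and decrease with
$r$. For large $r$ the support is positive, hence it is positive for $r=0$. The two sides
of the first formula in (\ref{Phi}) have the same differential $g\cdot dt$, and both equal
$n\ln r+o(1)$ as $r\to\infty$. This proves the claim.

In particular, $t$ determines $u$. By (\ref{larkin}) we have $0\in{\cal U}$, so $\Sigma$ has
its unique maximum, equal to zero, at $t(0)$. Since $K_{aa}<1$ on ${\cal U}$, the matrices
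$K$ are bounded. Every boundary point of ${\cal T}$ is therefore of the form $u+\diag K$
with $\|K\circ K\|=1$.

Next we estimate the cost of a negative eigenvalue when $t\in{\cal T}$. It is governed by
\begin{equation}\label{FK}
F_K(y)=\ln\det(1-Ky)+g\cdot y+\tfrac12|y|^2
=\tfrac12|y|^2-\sum_{m\ge2}\frac{\Tr(Ky)^m}{m},\qquad y\ge0 .
\end{equation}
Let $p$ range over probability vectors. The quadratic part of $F_K$ is positive definite,
and $\theta^{-1}\partial_\theta F_K(\theta p)$ decreases to $-\infty$ with a negative
derivative. So each ray has exactly one stationary point $\theta(p)>0$. It is the maximum on
that ray and is smooth in $p$.

If $p$ minimizes this maximum, then $y=\theta(p)p$ satisfies $\partial_aF_K(y)\ge0$ for all
$a$, with equality when $y_a>0$. But $y_a=0$ would give $\partial_aF_K<0$. Hence $y$ is a
critical point with positive entries. The same reasoning applies to
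\begin{equation}\label{series}
S(\phi)=\tfrac32|\phi|^2-\sum_{m\ge2}\frac{3^m-3}{2m}\Tr(G\phi)^m ,
\end{equation}
and shows that the least instanton action exists and equals
\begin{equation}\label{minimax}
S_*=\min_p\max_\theta S(\theta p)>0 .
\end{equation}

Fix $t_0=t(u)$ and $p_0$. Put $\theta=\theta(p_0)$, $y=\theta p_0$, $q=g+y$ and
$\hat K=(K^{-1}-y)^{-1}$. Let ${\cal V}$ be the set of $w\in\mathbb R^{nN}$ with
$\big||w_a|^2/N-q_a\big|\le\delta$ for all $a$, and consider
\[
Z=(2\pi)^{-nN/2}\int_{\cal V}e^{-\frac12w\cdot Mw}\,dw .
\]
The weight $e^{-w_a\cdot W_aw_a/2}$ has mean $e^{|w_a|^4/4N}$ and shifts $W_a$ by
$-w_aw_a^T/N$. Define a tilted law $\PP^*_t$ by drawing a centred Gaussian $w$ with
covariance $\hat K$ and making this shift in (\ref{split}). On ${\cal V}$ we have
$|w_a|^4/4N=q_a|w_a|^2/2-Nq_a^2/4+O(N\delta^2)$. Moreover $A+t_0-q=\hat K^{-1}$. Therefore,
for $|t-t_0|_\infty\le\delta$,
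\begin{equation}\label{tilt}
\langle Z\,{\bf 1}_{\cal E}\rangle_t=
e^{-\frac N2[\Phi(t_0)+F_K(y)]+O(N\delta)}\;\PP^*_t({\cal E},\,w\in{\cal V}).
\end{equation}

Let $e$ be the unit eigenvector of $\lambda_1$ and let $p_a=|e_a|^2$. Suppose that
$\lambda_1<0$ and that $(t,p)$ is close enough to $(t_0,p_0)$. Put $\tilde M=\max(M,c)$,
with $c>0$ below the support of $\rho_{t_0}$. Outside an event of probability
$O(e^{-cN^2})$, the normalized diagonal block traces of $\tilde M^{-1}$ are within
$\delta/4$ of $g_a$, and $|N^{-1}\ln\det\tilde M-\Phi(t_0)|\le\delta$.

Substitute $w=\sqrt{\theta N}\,e+v$ in $Z$. When $e\cdot v\ge0$ we have
$w\cdot Mw\le v\cdot\tilde Mv$. If $v$ is Gaussian with covariance $\tilde M^{-1}$, then
$w\in{\cal V}$ with probability tending to one. Hence $Z\ge\frac14(\det\tilde M)^{-1/2}$.
Together with (\ref{upper}) and (\ref{tilt}) this gives, for a small neighbourhood $O$ of
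$(t_0,p_0)$,
\begin{equation}\label{dominate}
{\cal N}\big({\cal E},\,\lambda_1<0,\,(t,p)\in O\big)\le
e^{N\Xi(t_0,p_0)+O(N\delta)}\sup_{|t-t_0|_\infty\le\delta}\PP_t^*({\cal E})+O(e^{-cN^2}),
\end{equation}
where $\Xi(t,p)=\Sigma(t)-\frac12\max_\theta F_K(\theta p)$. For $t\notin{\cal T}$ we set
$\Xi(t,p)=\Sigma(t)$ and use (\ref{upper}) with $\PP_t\le1$ instead. The function $\Xi$ is
upper semicontinuous and tends to $-\infty$ as $|t|\to\infty$. Its maximizers thus form a
nonempty compact set.

We now show that
\begin{equation}\label{maxXi}
\max\Xi=-S_*,
\end{equation}
and that the maximizers correspond to the instantons of least action.

First we exclude $t\notin{\cal T}$. Let $\bar t=\bar u+\diag\bar K$ be the first point
outside ${\cal T}$ on the segment from $t(0)$ to $t$. Put $t_r=(1-r)\bar t+r\,t(0)$, with
corresponding $u_r$ and $K_r$. By concavity, $\Sigma(t_r)\ge\Sigma(t)+cr$. Let
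$\vartheta=1-\|K_r\circ K_r\|$. The resolvent identity gives
\[
\vartheta\le C|u_r-\bar u|,\qquad t_r-\bar t=(1-K_r\circ\bar K)(u_r-\bar u).
\]
Entrywise, $2K_r\circ\bar K\le K_r\circ K_r+\bar K\circ\bar K$, so
$\|K_r\circ\bar K\|\le1-\vartheta/2$. It follows that $\vartheta^2\le Cr$. For the Perron
vector $p$ of $K_r\circ K_r$, the terms $m=2,3$ of (\ref{FK}) give
$\max_\theta F_{K_r}(\theta p)\le C\vartheta^3\le Cr^{3/2}$. Thus $\Xi(t_r,p)>\Sigma(t)$ for
small $r$.

At a maximizer, then, $t\in{\cal T}$, and $p$ minimizes the maximum along rays. So $y$ is a
critical point of $F_K$, which means that $\diag\hat K=q$. Write
$F_K(y)=\ln\det(A+t-q)+\frac12|q|^2-\Phi(t)$. This expression is stationary in $q$, so its
derivative in $t$ is $q-g=y$. By (\ref{Phi}), stationarity of $\Xi$ in $t$ requires $u=-y/2$.
Hence $\phi=y/2$ solves (\ref{inst}), with
\begin{equation}\label{data}
K=(A-\phi)^{-1},\qquad\hat K=(A-3\phi)^{-1},\qquad t=t_\phi:=\diag K-\phi .
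\end{equation}
Substitution in (\ref{Phi}) and (\ref{FK}) gives $\Xi=-S(\phi)$.

Conversely, for any instanton define $K$ and $\hat K$ by (\ref{data}). Since
$\hat K-K=2K\phi\hat K$, equation (\ref{inst}) says that $(K\circ\hat K)\phi=\phi$. By the
Perron--Frobenius theorem,
\begin{equation}\label{perron}
\mbox{all }\phi_a>0,\qquad\mbox{and $1$ is the largest eigenvalue of $K\circ\hat K$ and is simple.}
\end{equation}
As $K<\hat K$ entrywise, $-\phi\in{\cal U}$. Also $2\phi$ is a critical point of $F_K$, so
$\Xi$ takes the value $-S(\phi)$. This proves (\ref{maxXi}).

We come to the central step, which describes the whole landscape as seen from a dominant
saddle. Given $c_0,C_0,\epsilon>0$, call $h$ {\it $k$-good} if
\begin{equation}\label{good}
\lambda_{k+1}\ge c_0,\qquad
\max_{j\le5}\sup_{|z|\le1}\|\nabla^jh\|\le C_0,\qquad
h(z)\ge c_0\min(|z|^4,|z|^2)-\epsilon\quad\mbox{for all }z .
\end{equation}
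We claim that there are $c_0,C_0$ with the following property. For every $\epsilon>0$ and
every instanton $\phi$ of least action, $h$ is very likely $1$-good under $\PP^*_t$,
uniformly for $t$ near $t_\phi$. The constants will be uniform in $\phi$ because these
instantons form a compact set. It suffices to treat $t=t_\phi$, since changing $t$ adds a
small multiple of the bounded smooth function $D$ for each $a$.

Under $\PP^*_t$ we have $M=M_0-\bigoplus_aw_aw_a^T/N$. Here $M_0$ is independent of $w$, and
its spectrum very likely lies in a fixed interval $[c,C]$. Write
$M=M_0^{1/2}(1-\Pi)M_0^{1/2}$. The nonzero eigenvalues of $\Pi$ are those of the $n\times n$
matrix $N^{-1}w_a\cdot(M_0^{-1})_{ab}w_b$. By concentration of Gaussian quadratic forms, this
matrix is very likely within any fixed distance of $K\circ\hat K$. In view of (\ref{perron}),
for every $\delta>0$ it is very likely that
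\begin{equation}\label{soft}
|\lambda_1|\le\delta,\qquad\lambda_2\ge c,
\end{equation}
with $c$ independent of $\delta$. The same argument with $K^{-1}$ in place of $M_0$ shows
that $B=K^{-1}-\bigoplus_aw_aw_a^T/N$ very likely satisfies $B\ge-\delta$.

Fix such a $w$, and fix the radii $s_a=|z_a|^2/2$. Since $0<f''\le1$ and $A=K^{-1}+\phi$, the
mean of $h(z)$ is at least
\begin{equation}\label{mean}
\tfrac12z\cdot Bz+\sum_a\big[\phi_as_a+t_aD(s_a)\big].
\end{equation}
Replace the centred part of $h$ by the sum $b\cdot z$ of the linear fields (\ref{linear}), and
use
\[
\tfrac12z\cdot(B+2\delta)z+b\cdot z\ge-\tfrac12b\cdot(B+2\delta)^{-1}b .
\]
The matrix $(B+2\delta)^{-1}$ exceeds $(K^{-1}+2\delta)^{-1}\le K$ by a matrix of rank at most
$n$ and norm at most $1/\delta$. So the right-hand side has mean at least
$-\sum_aK_{aa}D(s_a)-o(1)$. Since $t_a-K_{aa}=-\phi_a$, the expected minimum of $h$ over the
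product of spheres is at least
\begin{equation}\label{key}
\sum_a\phi_a\big[s_a-D(s_a)\big]-\delta|z|^2-o(1).
\end{equation}
This is where the dependence on $f$ drops out. For every admissible $f$ the function $s-D(s)$
is convex, and it vanishes at zero together with its slope. Its second derivative there is
$|f'''(0)|>0$. Hence $s-D(s)\ge c\min(s^2,s)$.

By Gaussian concentration, the minimum is very likely no more than $\delta$ below
(\ref{key}). On any fixed ball $|z|\le L$, a finite grid of radii and (\ref{smooth}) then give
the last inequality in (\ref{good}), once $\delta$ is small. For $|z|\ge L$, with $L$ a large
constant, it follows directly from (\ref{mean}) and (\ref{smooth}). The derivative bounds
follow from (\ref{smooth}) and $|w|^2\le CN$. The claim is proved.

The benefit of (\ref{good}) is the following deterministic fact. {\it If $\epsilon$ is small
in terms of $c_0$ and $C_0$, a landscape has at most one $k$-good stationary point of index
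$k$.}

Suppose that there are two, at $0$ and $z'$ in the coordinates of the first. Adding their last
inequalities in (\ref{good}) gives $|z'|^4\le\epsilon/c_0$. Write $z=(\sigma,v)$, with $\sigma$
in the negative eigenspace of $M$ and $v$ orthogonal to it. Near the origin we have
$\nabla_v^2h\ge c_0/2$ and $|\nabla_vh(\sigma,0)|\le C_0|\sigma|^2$. Thus, in a neighbourhood
whose size depends only on $c_0$ and $C_0$, the equation $\nabla_vh=0$ has a unique solution
$v(\sigma)$. By implicit differentiation,
\begin{equation}\label{reduced}
\psi(\sigma)=h(\sigma,v(\sigma))
\end{equation}
has derivatives up to order five bounded by a constant $C_1(c_0,C_0)$. By the Schur complement
formula, our two points are nondegenerate local maxima of $\psi$.

Restrict $\psi$ to the line through them. Since $\psi''(0)<0$, for small $\sigma>0$ we have
\[
2c_0\sigma^4-2\epsilon\le\psi(\sigma)+\psi(-\sigma)\le\tfrac1{12}\psi''''(0)\sigma^4+C_1\sigma^5 .
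\]
Fixing a small $\sigma$ and then taking $\epsilon$ small yields $\psi''''(0)\ge c_0$. After
decreasing $\epsilon$ again, $\psi''''>0$ between the two maxima. So $\psi''$ is convex there
and negative at both ends, hence negative throughout. This is impossible, because $\psi'$
vanishes at both ends.

Fix such an $\epsilon$. Let $X\in\{0,1\}$ count the $1$-good saddles of index one, and let $Y$
count all other stationary points of positive index. Cover a large compact set of pairs $(t,p)$
by finitely many neighbourhoods on which (\ref{upper}) or (\ref{dominate}) holds. Near a
maximizer of $\Xi$, the event that $h$ is not $1$-good contributes an extra factor $e^{-cN}$,
with $c$ independent of small $\delta$. Elsewhere $\Xi<-S_*$. Therefore
\begin{equation}\label{XY}
\langle X\rangle\le e^{-NS_*+o(N)},\qquad\langle Y\rangle=O(e^{-N(S_*+c)}).
\end{equation}

For the matching lower bound take an instanton of least action and a small $\delta$. Restrict
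every component of $t_\phi-t$ to $[\delta/2,\delta]$. Let ${\cal E}_\delta$ be the event that $h$
is $1$-good, that $-2\delta\le\lambda_1\le-\delta/4$, and that
$\sum_{j\ge2}\ln\lambda_j\ge N[\Phi(t_\phi)-C\delta]$. We have
$\PP^*_t({\cal E}_\delta,\,w\in{\cal V})\to1$. This follows from the claim, (\ref{soft}), the
equality $\diag\hat K=q$, and the fact that a shift of finite rank does not change $\rho_t$.

On ${\cal E}_\delta$,
\[
|\det M|\ge e^{N\Phi(t_\phi)-O(N\delta)},\qquad
Z\le e^{O(N\delta)}\det(M+3\delta)^{-1/2}\le e^{-N\Phi(t_\phi)/2+O(N\delta)} .
\]
So (\ref{tilt}) gives $\PP_t({\cal E}_\delta)\ge e^{-NF_K(2\phi)/2-O(N\delta)}$. Integrating over
$t$ in (\ref{KR}), we find for large $N$
\begin{equation}\label{lower}
\langle X\rangle\ge{\cal N}({\cal E}_\delta)\ge e^{-NS_*-O(N\delta)} .
\end{equation}
Because $X\le1$, equation (\ref{parity}) implies
\[
\langle X\rangle\le\PP(N_{tot}>1)\le\tfrac12\big(\langle N_{tot}\rangle-1\big)
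\le\langle X\rangle+\langle Y\rangle .
\]
Now (\ref{XY}) and (\ref{lower}) prove (\ref{main}). If $Y=0$ and $N_{tot}>1$, there is one saddle
and there are two minima. This proves the last sentence of Theorem 1.

To obtain (\ref{dimred}), let $E_{\rm sgn}=\sum_x(-1)^{\rm index}{\cal H}(x)$, the sum running over
all stationary points. With $V=\sum_aV_a$ and its derivatives taken at the origin, the Kac--Rice
formula gives
\[
\langle E_{\rm sgn}\rangle=(\det A)^{-N}\big\langle\det M\,\big[V+\tfrac12\nabla V\cdot G\nabla V\big]\big\rangle .
\]
By (\ref{parity}), $\langle\det M\rangle=(\det A)^N$ for every positive definite $A$. The gradient
is independent of $M$ and contributes $-\frac N2f'(0)\Tr G$. Since
$\langle V\nabla^2V\rangle=f'(0)I$, Gaussian integration by parts shows that $V$ contributes
$Nf'(0)\Tr G$. So the left-hand side of (\ref{dimred}) is exactly the mean of
$\Delta=\min{\cal H}-E_{\rm sgn}$, and $\Delta$ vanishes when $N_{tot}=1$.

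If $Y\ge1$, then $N_{tot}\le3+2Y\le5Y$. In that case $|\Delta|$ is at most $5N^2Y$ plus the sum of
those stationary values $|{\cal H}(x)|$ which exceed $N^2$. That sum has mean $O(e^{-cN^2})$, by the
Kac--Rice formula and the Cauchy--Schwarz inequality. By (\ref{XY}) this case is negligible.

If $Y=0$ and $X=1$, Morse theory shows that the saddle joins two components of $\{h<0\}$, each
containing one minimum. Then $\Delta$ is the height of the saddle above the higher minimum, and
$0<\Delta\le\epsilon N$ by (\ref{good}). If the saddle satisfies ${\cal E}_\delta$, then
$h(\sigma e)\le-\delta\sigma^2/8+C_0|\sigma|^3/6$ on both sides of it, so $\Delta\ge cN\delta^3$. The
bounds (\ref{XY}) and (\ref{lower}) now give (\ref{dimred}), and Theorem 1 is proved.

We pass to Theorem 2. Put $r=\mu+t$, and let $x_1,\dots,x_N$ be the eigenvalues of $-W$. As in
Refs.~\cite{F04,ABC}, the factor $|\det M|=\prod_j|r-x_j|$ turns $r$ into one more GOE eigenvalue.
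For index $k$ it is the $(k+1)$st largest of $N+1$, and
\[
\langle N_k\rangle=\mu^{-N}e^{-N/2+O(\ln N)}\big\langle e^{N[r^2/4-(r-\mu)^2/2]}\big\rangle_{GOE}.
\]
The $k+2$ largest GOE eigenvalues obey a large deviation principle at speed $N$. Its rate is the sum
of the values of $j(x)=\frac12\int_2^x\sqrt{s^2-4}\,ds$ at these eigenvalues, with $j=\infty$ below
$2$ \cite{BGM}.

The function $r^2/4-(r-\mu)^2/2-(k+1)j(r)$ is strictly concave on $[2,\infty)$. Its maximum is at
$r_k=\chi_k+1/\chi_k>2$, where $2\mu=(k+2)/\chi_k-k\chi_k$. Evaluating it gives
$\langle N_k\rangle=e^{-NS_k+o(N)}$. Moreover, restrict (\ref{KR}) to index $k$ and normalize it to a
probability measure. Under this measure it is very likely that $r$ is close to $r_k$, that
$\lambda_1,\dots,\lambda_k$ are close to $0$, and that $\lambda_{k+1}$ is close to $r_k-2$. It is also
very likely that $\|W\|\le C$ and that the spectral law of $W$ is close to the semicircle.

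Condition on such $t$ and $W$. This leaves $\tilde R$ with its original law. On the sphere
$|z|^2=2s$ put $\alpha=f''(s)\le1$ and
\[
B=\chi_k^{-1}+\alpha^2\chi_k+\alpha W=\alpha(r_k+W)+(1-\alpha)(\chi_k^{-1}-\alpha\chi_k)\ge-\delta .
\]
The semicircle law gives $N^{-1}\Tr(B+2\delta)^{-1}\le\chi_k+\delta$. We repeat the comparison that led
to (\ref{key}), now for $\tilde R$. Up to an error $O(\delta)$ on bounded sets, the expected minimum
of $h$ on the sphere is at least
\[
\mu s+tD-(\chi_k^{-1}+\alpha^2\chi_k)s-\chi_k(D-\alpha^2s)=(\mu-\chi_k^{-1})\,[s-D(s)],
\]
where we have set $t=r_k-\mu$. The coefficient $\mu-\chi_k^{-1}=\frac k2(\chi_k^{-1}-\chi_k)$ is
positive. For large $|z|$ we use $h\ge\mu s-C(1+|z|)$. As before, $h$ is very likely $k$-good. Since
there is at most one $k$-good point of index $k$,
\[
\langle N_k\rangle\big(1-O(e^{-cN})\big)\le\PP(N_k\ge1)\le\langle N_k\rangle .
\]

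For the prefactor take $k=1$. By (\ref{XY}) and (\ref{lower}), $\PP(N_{tot}>1)\sim\langle N_1\rangle$.
Single out the eigenvalue $x>r$ of $-W$. The ratio of GOE normalization constants \cite{Mehta} and
Stirling's formula give
\begin{equation}\label{N1}
\langle N_1\rangle\sim\frac{Ne^{N/2}}{4\pi\mu^N}\int dr\,e^{-N(r-\mu)^2/2}
\int_{x>r}dx\,(x-r)\,e^{-Nx^2/4}\big\langle\det(r-W')\det(x-W')\big\rangle .
\end{equation}
Here $W'$ is a GOE matrix of size $N-1$ with off-diagonal variance $1/N$. By the concentration just
established, we have restricted $r$ and $x$ to a small neighbourhood of $r_1$, and the spectrum of
$W'$ to a bounded interval below that neighbourhood.

For $r=\chi+1/\chi$ with $\chi<1$ one has $\Phi=\chi^2/2-\ln\chi$. By Johansson's central limit theorem
\cite{Joh}, $\ln\det(r-W')-N\Phi$ is asymptotically normal, with mean $\ln\chi+\frac12\ln(1-\chi^2)$ and
variance $-2\ln(1-\chi^2)$. Gaussian concentration bounds its exponential moments locally uniformly in
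$r$. Thus the average in (\ref{N1}) is the product of the two factors $e^{N\Phi}$ and a bounded function.
This function tends to $\chi^2(1-\chi^2)^{-3}$ as $N\to\infty$ and $r,x\to r_1$.

Laplace's method now applies. Since $j'(r_1)=\omega$, the $x$ integral contributes $(N\omega)^{-2}$. The
exponent in $r$ has second derivative $-(3+\chi^2)/[2(1-\chi^2)]$. Multiplying these factors gives
(\ref{pref}). The same calculation shows that $-N\omega\lambda_1=N\omega(x-r)$ converges in law to
$\Gamma$.

It remains to find the shape of the well. Given $N_{tot}>1$, the law of $h$ at the saddle differs from the
normalized index-one measure (\ref{KR}) by $O(e^{-cN})$ in total variation. The function (\ref{reduced})
has
\[
\psi''(0)=\lambda_1,\qquad\psi'''(0)=\partial_e^3h,\qquad
\psi''''(0)=\partial_e^4h-3\,b\cdot M^{-1}b,
\]
where now $b$ is the component of $\nabla\partial_e^2h(0)$ orthogonal to $e$. Put $\kappa=|f'''(0)|$. Third
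derivatives are independent of $t$ and $W$. So $\partial_e^3h$ is normal with variance $15\kappa/N$, and
$b$ has independent components of variance $3\kappa/N$.

By (\ref{split}), $\partial_e^4h=-3\kappa t-6\kappa\,e\cdot We+o(1)$ in probability, and
$e\cdot We=\lambda_1-r$. Hence
\[
\psi''''(0)\to\kappa\,[6r_1-3(r_1-\mu)-9\chi]=15\kappa\omega .
\]
The fifth derivative of $\psi$ is bounded. Therefore $N^2\omega\ell^{-2}\psi(\ell\sigma/\sqrt N)$ converges
in law, locally in $C^2$, to (\ref{quartic}). The two minima of that polynomial are nondegenerate, so they
are the limits of the two minima of ${\cal H}$. This completes the proof of Theorem 2.

Finally, we describe how the action vanishes at the transition. For one particle, (\ref{Sk}) gives
$S_k\sim k(k+2)(\mu-1)^3/[3(k+1)^2]$. For a manifold, let $A=\mu-\kappa_0\Delta_{\rm lat}$ on the torus
$(\mathbb Z/L\mathbb Z)^d$, with $d\le5$ and $L\ge2$. Keep $\mu$ and $\kappa_0$ in a compact subset of
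$(0,\infty)$, and suppose that $\tau=1-\|G\circ G\|>0$. Then, up to constant factors independent of $L$
and $\tau$,
\begin{equation}\label{scaling}
S_*\asymp\min\big(L^d\tau^3,\ \tau^{3-d/2}\big).
\end{equation}

Indeed, the quadratic part of (\ref{series}) is $\frac32Q(\phi)$, where
\[
Q(\phi)=\tau|\phi|^2+\tfrac12\sum_{a,b}G_{ab}^2(\phi_a-\phi_b)^2\asymp\tau|\phi|^2+|\nabla\phi|^2 .
\]
Here we used that $G_{ab}$ decays exponentially and is bounded below for neighbouring sites. Moreover
$\Tr(G\phi)^3\ge c\|\phi\|_3^3$, and $\Tr(G\phi)^m\le(\|G\|\,\|\phi\|_3)^m$ for $m\ge3$. By (\ref{minimax}),
$S_*\asymp Q_*^3$, where $Q_*\le1$ is the minimum of $Q$ on $\|\phi\|_3=1$. The Gagliardo--Nirenberg
inequality
\[
\|\phi\|_3\le C|\nabla\phi|^{d/6}|\phi|^{1-d/6}+CL^{-d/6}|\phi|
\]
gives $Q_*\ge c\min(\tau L^{d/3},\tau^{1-d/6})$. A constant function, or a tent of width $\tau^{-1/2}$ if it
fits in the torus, attains this order. This proves (\ref{scaling}).

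To summarize, for the isotropic Gaussian landscapes (\ref{model}) with finitely many ferromagnetically
coupled particles, the mean modulus of the Hessian determinant determines the probability of a second
minimum everywhere inside the trivial phase. That probability and the error of dimensional reduction in
the ground state energy both decay at the rate $S_*$. For one particle the rare double well has a
universal shape, with width of order one and barrier of order $1/N$. The limit $N\to\infty$ is taken at
fixed $n$ and at fixed distance from the transition. We make no claim about the critical window or the
glassy phase.

\begin{thebibliography}{99}
\bibitem{F04} Y.~V. Fyodorov, Phys. Rev. Lett. {\bf 92}, 240601 (2004).
\bibitem{MP} M. M\'ezard and G. Parisi, J. Phys. I (France) {\bf 1}, 809 (1991).
\bibitem{FLD} Y.~V. Fyodorov and P. Le Doussal, arXiv:1908.09217.
\bibitem{BBM} G. Ben Arous, P. Bourgade and B. McKenna, {\it Landscape complexity beyond invariance
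and the elastic manifold}, Comm. Pure Appl. Math. {\bf 77}, 1302 (2024).
\bibitem{F15} Y.~V. Fyodorov, arXiv:1307.2379.
\bibitem{BCNS} D. Belius, J. \v Cern\'y, S. Nakajima and M. Schmidt, J. Stat. Phys. {\bf 186}, 12 (2022).
\bibitem{XZ} H. Xu and Q. Zeng, arXiv:2210.15254.
\bibitem{HS1} B. Huang and M. Sellke, {\it Strong topological trivialization of multi-species spherical
spin glasses}, arXiv:2308.09677.
\bibitem{ABC} A. Auffinger, G. Ben Arous and J. \v Cern\'y, Comm. Pure Appl. Math. {\bf 66}, 165 (2013).
\bibitem{FN} Y.~V. Fyodorov and C. Nadal, Phys. Rev. Lett. {\bf 109}, 167203 (2012).
\bibitem{GK} J. Grela and B.~A. Khoruzhenko, arXiv:2106.01245.
\bibitem{LLR} B. Lacroix-A-Chez-Toine, P. Le Doussal and V. Ros, arXiv:2611.08324.
\bibitem{PS} G. Parisi and N. Sourlas, Phys. Rev. Lett. {\bf 43}, 744 (1979).
\bibitem{Engel} A. Engel, J. Physique Lett. {\bf 46}, L409 (1985).
\bibitem{DM} V. Dotsenko and M. M\'ezard, J. Phys. A {\bf 30}, 3363 (1997).
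\bibitem{GH} A. Guionnet and J. Husson, Ann. Probab. {\bf 48}, 1436 (2020).
\bibitem{HS2} B. Huang and M. Sellke, {\it A constructive proof of the spherical Parisi formula},
arXiv:2311.15495.
\bibitem{AW} J.-M. Aza\"\i s and M. Wschebor, {\it Level Sets and Extrema of Random Processes and Fields}
(Wiley, 2009), Chap.~6.
\bibitem{AT} R.~J. Adler and J.~E. Taylor, {\it Random Fields and Geometry} (Springer, 2007), Chap.~2.
\bibitem{HRS} J.~W. Helton, R. Rashidi Far and R. Speicher, Int. Math. Res. Not. {\bf 2007}, rnm086.
\bibitem{Schultz} H. Schultz, Probab. Theory Relat. Fields {\bf 131}, 261 (2005).
\bibitem{BGM} F. Benaych-Georges, A. Guionnet and M. Ma\"\i da, Probab. Theory Relat. Fields {\bf 154},
703 (2012).
\bibitem{Mehta} M.~L. Mehta, {\it Random Matrices}, 3rd ed. (Elsevier, 2004).
\bibitem{Joh} K. Johansson, Duke Math. J. {\bf 91}, 151 (1998).
\end{thebibliography}

\end{document}
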